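# Almost Sure Asynchronous Vector Consensus over Directed Matrix-Weighted Networks Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector consensus on a directed network with positive definite matrix weights, where one uniformly chosen agent updates at each time. We prove that no algorithm can decide whether such a network reaches consensus almost surely. This holds on one fixed leader–follower graph with 29 agents and rational $6\times6$ weights, when the chosen follower moves to the weighted average of its neighbors. On the networks we construct, either all agents almost surely agree after finitely many steps, or some initial disagreement grows exponentially, and telling these cases apart is equivalent to the halting problem. It is also undecidable whether some smaller step-size gives consensus. Similar statements hold for bipartite and zero consensus on signed networks. In contrast, when all updates are invertible, consensus can be decided whenever the top Lyapunov exponent is nonzero.

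## I. Introduction

Teams of robots, sensor networks and social groups are commonly modeled as multi-agent systems, in which each agent revises its state using the states of its neighbors in a directed graph. The basic question is whether these local revisions produce agreement, or *consensus*. For scalar states the answer can be read from the graph. Under mild conditions, consensus is reached exactly when there is a spanning tree, whether the agents update together or in random order.

When a state consists of several coupled quantities, such as position and velocity, each edge naturally carries a matrix. Agents in such a network rarely share a clock. An analysis of their random updates should therefore describe almost every sample path, and not only the average over paths.

Rao and Vyavahare [1] introduced a model for this situation and sought network conditions for almost sure consensus. We show that, in their model, no algorithmically checkable condition on the graph and its weights is both necessary and sufficient.

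### A. Related Work

Scalar consensus goes back to DeGroot [2], and the spanning tree condition appears in [3]. For independent, identically distributed stochastic matrices with positive diagonals, almost sure consensus is equivalent to consensus of the mean [4]. Graph conditions for random asynchronous updates are given in [5]. Even under arbitrary switching among finitely many stochastic matrices, consensus is decidable, although NP-hard [6]. Decidability extends to other matrices that do not increase the spread of the states [7].

For matrix weights, undirected networks are treated in [8], [9], and randomized pairwise updates in [10]. For directed networks with a leader, recent work gives sufficient conditions, and exact criteria under a balance assumption [11]. Theorem 1 of [1] states that a spanning tree and positive definite weights suffice for almost sure consensus. Its proof follows that of Lemma 3 of [1], which fails for the scalars $A=1$, $B=1/2$. Example 1 below shows that the theorem also fails for directed networks.

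For general asynchronous linear systems, mean-square stability can hold when the synchronous system is unstable [12], and stability under all schedules has no semialgebraic description [13]. Closest to our result is the theorem of Tsitsiklis and Blondel [14] that the Lyapunov exponent of unrestricted integer matrices cannot be approximated. They use Paterson's undecidability theorem for zero products [15], together with the fact that a nonzero integer matrix has norm at least one.

We also obtain convergence from a zero product. However, our updates are averaging steps, so integrality is unavailable, and the agents can interleave their steps in any order. We control all interleavings by an invariant cone. Undecidability of the existence of a common invariant cone is due to Protasov [16]. Our Lemma 3 is a variant with uniform bounds, built from Paterson's encoding and the squaring device used for probabilistic automata (see [17]). The comparison method in Lemma 4 is standard for monotone asynchronous iterations [18]. The new steps are the realization of these objects by positive definite averaging weights, and a schedule that turns an arbitrarily small failure of positivity into exact consensus.

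### B. Main contributions

1. We prove that almost sure consensus is undecidable on a fixed leader–follower graph with 29 agents and state dimension 6, with full averaging steps (Theorems 1 and 2). So is the existence of a smaller step-size that gives consensus. In dimension 18, undecidability holds with a step-size in the range prescribed in [1].
2. Our convergent networks reach consensus almost surely in finite time, although their synchronous and mean dynamics are unstable for every step-size. Thus the scalar equivalence of [4] has no matrix counterpart.
3. We extend undecidability, again with full steps, to bipartite and zero consensus (Corollary 1).
4. We show that singular updates are necessary for our dichotomy between convergence and exponential growth. With invertible updates, these two behaviors can be told apart (Theorem 3).

Section II describes the model and Section III collects facts about matrix products. Section IV constructs the networks, and Section V proves the main results. Sections VI and VII treat signed networks and invertible updates. Section VIII concludes.

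### C. Notations

We write $\|\cdot\|$ for the Euclidean norm and its operator norm. For symmetric matrices, $A\prec B$ means that $B-A$ is positive definite. The first standard basis vector is $e$, and $\Pi=ee^T$. A number is *dyadic* if it is an integer divided by a power of two. For matrices $M_a$ and a word $w=a_1\cdots a_k$, we put $M_w=M_{a_k}\cdots M_{a_1}$. All cones are convex and contain $0$.

## II. System Model

A network consists of a directed graph on a set $V$ of $n$ agents. Agent $i$ has a state $X_i\in\mathbb R^d$ and a set $\mathcal N_i\subseteq V\setminus\{i\}$ of in-neighbors. The edge $j\to i$ carries a symmetric weight $W_{ij}$, which is positive definite except in Section VI. Put $D_i=\sum_{j\in\mathcal N_i}W_{ij}$. An update of agent $i$ with step-size $\tau>0$ is

$$X_i\leftarrow X_i+\tau\sum_{j\in\mathcal N_i}W_{ij}(X_j-X_i).\tag{1}$$

The step-size range of [1] is $\mathcal R=(0,1/(2m))$, where $m$ is the largest entry of any $D_i$.

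Fix an agent $0$ and put $x_i=X_i-X_0$. Updates act linearly on the *disagreement* $x=(x_i)_{i\ne0}$.

**Definition 1.** A network is *normalized* if agent $0$, the *leader*, has no in-neighbors, and $D_i=I$ for every other agent, called a *follower*.

In a normalized network the leader never moves, and (1) becomes

$$x_i\leftarrow(1-\tau)x_i+\tau\sum_{j\in\mathcal N_i\setminus\{0\}}W_{ij}x_j.\tag{2}$$

The *full step* $\tau=1$ moves a follower to the weighted average of its neighbors. The *gain* of a directed path is the product of its weights, with later edges on the left.

### A. Synchronous update model

Here all agents apply (1) at once. For a normalized network, $x$ is multiplied by $I+\tau(\mathbf W-I)$, where $\mathbf W=[W_{ij}]_{i,j\neq0}$ and missing edges give zero blocks.

### B. Asynchronous update model

As in [1], one agent is drawn uniformly at each time, independently of the past, and only that agent applies (1). Let $U_i$ be the resulting map on $x$ when agent $i$ is drawn. A sequence of agents is called a *schedule*.

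**Definition 2.** The network reaches *almost sure consensus* if $x(t)\to0$ almost surely for every initial state.

**Remark 1.** For rational data, synchronous consensus, consensus in expectation and mean-square consensus are all decidable. Each asks whether one rational matrix has spectral radius less than one. For the last two, the matrices are $\frac1n\sum_iU_i$ and $\frac1n\sum_iU_i\otimes U_i$.

## III. Matrix product convergence

The top Lyapunov exponent of the asynchronous model is

$$\lambda(\tau)=\inf_{t\ge1}\ \frac1{t\,n^t}\sum_{w\in V^t}\log\|U_w\|\ \in[-\infty,\infty).$$

By subadditivity, the infimum is also the limit as $t\to\infty$. It equals the almost sure limit of $\frac1t\log\|U_{i_t}\cdots U_{i_1}\|$ [19].

**Lemma 1.** *The following are equivalent: almost sure consensus; $\lambda(\tau)<0$; and*

$$\prod_{w\in V^t}\|U_w\|<1\quad\text{for some }t\geq 1.\tag{3}$$

*Proof.* The last two conditions are equivalent by definition, and they imply the first. Conversely, almost sure consensus applied to a basis gives $U_{i_1}^T\cdots U_{i_t}^T\to0$ almost surely. Lemma 3.4 of [20] states that if the right products of a stationary ergodic sequence of matrices with integrable $\log^+$ norm tend to zero almost surely, then the top exponent is negative. ∎

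Next we record a rational version of a classical factorization.

**Lemma 2.** *A rational matrix $C$ that is diagonalizable with positive eigenvalues is a product of two rational positive definite matrices. If $C$ ranges over a small neighborhood of a matrix with distinct positive eigenvalues, the factors can be chosen with uniformly bounded norms.*

*Proof.* Write $C=J\Lambda J^{-1}$ with $J$ real and $\Lambda$ positive diagonal. Then $S_0=JJ^T$ and $CS_0=J\Lambda J^T$ are positive definite. The symmetric solutions of $CS=SC^T$ form a subspace defined by rational equations, so $S_0$ is a limit of rational solutions. For a rational solution $S$ close to $S_0$, take $C=(CS)S^{-1}$. Near a matrix with distinct positive eigenvalues, $J$ and $\Lambda$ can be chosen continuously, which gives the bound. ∎

An *instance* of Post's correspondence problem consists here of five pairs $(u_a,v_a)$ of words over $\{1,2\}$. It is *solvable* if $u_{a_1}\cdots u_{a_k}=v_{a_1}\cdots v_{a_k}$ for some nonempty sequence of indices. The halting problem reduces to solvability of such instances [21].

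**Lemma 3.** *There is an absolute rational constant $\delta\in(0,1)$ with the following property. From an instance one can compute rational $6\times6$ matrices $N_1,\dots,N_{11}$, each diagonalizable with positive eigenvalues, such that:*

*(a) If the instance is solvable, then $e^TN_we$ is a negative dyadic number for some nonempty word $w$.*

*(b) Otherwise there is a cone $\mathcal K$, with $e\in\mathcal K$ and $e^Tv\ge0$ for all $v\in\mathcal K$, that is mapped into itself by every $N_a$ and by every matrix $Y$ with $\|Y-\Pi\|\le\delta$.*

The proof is in Appendix A.

## IV. Construction of the network

We begin with an obstruction to consensus that holds along every schedule.

**Lemma 4.** *Suppose that every directed cycle of a normalized network passes through a follower $q$. Let $\Gamma$ be the sum of the gains of all simple cycles from $q$ to $q$. Suppose that $\Gamma e=Ke$ with $K>1$. Suppose also that each of these gains maps a cone $\mathcal K$ into itself, where $e\in\mathcal K$ and $e^Tv\geq0$ on $\mathcal K$.*

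*Then there is an initial state for which $e^Tx_q(t)\ge1$ at all times, for every schedule and every $\tau\in(0,1]$. Moreover,*

$$\lambda(1)\ge\frac{\log K}{n(n-1)}.$$

*Proof.* All sums below run over followers. List the followers as $i_1=q,i_2,\dots,i_{n-1}$, so that each follower other than $q$ comes after all its follower in-neighbors. Put $\mathcal K_q=\mathcal K$ and $\zeta_q=e$. For $i\ne q$, define recursively

$$\mathcal K_i=\sum_jW_{ij}\mathcal K_j,\qquad \zeta_i=\sum_jW_{ij}\zeta_j.$$

Then $\zeta_i\in\mathcal K_i$ and $\sum_jW_{qj}\zeta_j=Ke$. We also have $W_{ij}\mathcal K_j\subseteq\mathcal K_i$ for every edge between followers. For $i\neq q$ this holds by definition, and for $i=q$ it follows from the assumption on cycle gains.

Write $x\ge x'$ if $x_i-x_i'\in\mathcal K_i$ for all $i$. By (2), every $U_i$ preserves this relation when $\tau\le1$, and $U_i\zeta\ge\zeta$. Hence $x(0)=\zeta$ gives $x(t)\ge\zeta$ for all $t$, which proves the first claim.

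Now let $\tau=1$. Obtain $\zeta^k$ from $\zeta$ by multiplying the components $i_1,\dots,i_k$ by $K$. Then $\zeta^0=\zeta$, $\zeta^{n-1}=K\zeta$ and $U_{i_{k+1}}\zeta^k=\zeta^{k+1}$.

Furthermore, $U_i\zeta^k\ge\zeta^k$ for every $i$. Indeed, equality holds for $i\in\{i_2,\dots,i_k\}$. Since $\zeta^k\ge\zeta$, an update of $q$ gives it a value at least $Ke$, and an update of any remaining follower $i$ gives it a value at least $\zeta_i$.

A bound $x\ge K^m\zeta^k$ is therefore never lost, and it advances one stage whenever $i_{k+1}$ is drawn. This has probability $1/n$ at each time, and $n-1$ stages gain a factor $K$. The law of large numbers gives the bound on $\lambda(1)$. ∎

Scalar weights cannot satisfy these hypotheses, but matrix weights can.

**Example 1.** Let

$$A_\pm=\frac1{100}\begin{bmatrix}79&\pm38\\ \pm38&20\end{bmatrix},\qquad B_\pm=\frac1{100}\begin{bmatrix}49&\pm48\\ \pm48&49\end{bmatrix}.$$

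Take followers $q,y_+,y_-$, with weights $A_\pm$ on $q\to y_\pm$ and $B_\pm$ on $y_\pm\to q$. Join the leader to $y_\pm$ with weight $I-A_\pm$ and to $q$ with weight $I/50$. All weights are positive definite, and the network is normalized. The cycle gains are

$$B_\pm A_\pm=10^{-4}\begin{bmatrix}5695&\pm2822\\ \pm5654&2804\end{bmatrix},$$

so $\Gamma e=1.139\,e$. Both gains preserve the cone $\{v:|v_2|\le v_1\}$, as one checks on $(1,1)^T$ and $(1,-1)^T$. By Lemma 4, there is an initial state from which consensus fails on every sample path, for every $\tau\in\mathcal R=(0,1/2)$.

We use this example to build an amplifier with an exactly prescribed gain. From now on $d=6$, and

$$K=9/8,\qquad K'=K/0.999^2<1.139.$$

The *amplifier* is the graph on seven agents $s,y,y_+,y_-,z_1,z_2,o$ formed by the four paths

$$s\to y\to y_\pm\to o,\qquad s\to z_j\to o\quad(j=1,2).$$

**Lemma 5.** *There are absolute rational constants $\varepsilon,\mu\in(0,1)$ with the following property. For every rational $Z$ with $\|Z-K'\Pi\|\le\varepsilon$, the amplifier has rational positive definite weights such that:*

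*(a) the weights entering each agent have sum $\prec I$;*

*(b) the four path gains add up to $Z$;*

*(c) each path gain $Y$ satisfies $\|Y\|\le1$ and $e^TYe\ge\mu$.*

The proof is in Appendix B.

We now assemble the network. Put $\rho=\mu\delta/6$ and $R=0.999\,\Pi+\rho(I-\Pi)$. Given an instance, use Lemmas 2 and 3 to write $N_a=H_aF_a$ with rational positive definite factors. For $\sigma=2^{-k}$, define

$$M_a=\sigma^2N_a\ \ (a\le11),\qquad M_*=\Pi-\sum_{a\le11}M_a,\qquad Z=KR^{-1}M_*R^{-1}.$$

As $\sigma\to0$ we have $Z\to K'\Pi$. Choose $\sigma$ small enough that Lemma 5 applies to $Z$ and, for all $a\le 11$,

$$\sigma F_a\prec I,\qquad \|M_a\|\le\tfrac12,\qquad R+K\sigma\sum_{b\le11}H_b\prec I,\qquad e^TM_*e>\tfrac12.$$

Let $\theta=1/(2e^TM_*e)\in(0,1)$, and put $M_{12}=\theta M_*$ and $M_{13}=(1-\theta)M_*$. Then

$$\sum_{a=1}^{13}M_a=\Pi,\qquad e^TM_{12}e=\tfrac12.\tag{4}$$

The agents are the leader, eight *queue* agents $q_1,\dots,q_8$, thirteen *registers* $r_1,\dots,r_{13}$, and the seven amplifier agents. The edges between followers are as follows.

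| Agent | In-neighbors and weights |
|---|---|
| $q_j$, $j\le7$ | $q_{j+1}$ with $I$ |
| $r_a$, $a\le11$ | $q_1$ with $\sigma F_a$ |
| $r_{12},r_{13}$ | $q_1$ with $R$ |
| $s$ | $r_{12}$ with $\theta I$, and $r_{13}$ with $(1-\theta)I$ |
| $y,y_\pm,z_1,z_2,o$ | as given by Lemma 5 for $Z$ |
| $q_8$ | $o$ with $R$, and each $r_a$, $a\le11$, with $K\sigma H_a$ |

At $s$ and $q_1,\dots,q_7$, these weights sum to $I$. At every other follower the sum is $\prec I$, and we add an edge from the leader that brings it to $I$.

The result is a normalized network with rational positive definite weights. Its graph $G^*$ has 29 agents, does not depend on the instance, and has a spanning tree rooted at the leader. The weights are computable from the instance. Indeed, each choice above asks for rational data satisfying decidable conditions, so it can be made by enumeration.

**Lemma 6.** *Every directed cycle of this network passes through $q_1$, and the cycle gains at $q_1$ sum to $K\Pi$. If the instance is not solvable, each of them maps the cone of Lemma 3 into itself.*

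*Proof.* The cycle gains are $KM_a$ for $a\le11$, together with $\theta RYR$ and $(1-\theta)RYR$ for the four path gains $Y$ of the amplifier. Since $RZR=KM_*$, their sum is $K\Pi$.

Each $KM_a$ with $a\le 11$ is a positive multiple of $N_a$. For the other gains, put $c=0.999^2\,e^TYe\ge\mu/2$. Then $\|RYR-c\Pi\|\le3\rho$, so $\|c^{-1}RYR-\Pi\|\le\delta$. Lemma 3(b) applies in both cases. ∎

## V. Global consensus in asynchronous model

We now show that a solution of the instance yields a finite schedule that sends every disagreement to zero. In Lemmas 7–9 the step-size is $\tau=1$, and no schedule depends on the initial state.

Say that the queue *holds* $(v_1,\dots,v_\ell)$ if $x_{q_j}=v_j$ for $j\le\ell$. We use three operations.

- **Pop.** Update $q_1,\dots,q_{\ell-1}$ in this order. The queue then holds $(v_2,\dots,v_\ell)$.
- **Load $a$.** Update $r_a$. We say that $r_a$ then *stores* $v_1$, until its next update.
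- **Push.** Suppose that $\ell\le7$ and that each $r_a$ stores a vector $v^a$. Update $s,y,y_+,y_-,z_1,z_2,o$, followed by $q_8,q_7,\dots,q_{\ell+1}$. By the table, this appends $K\sum_{a=1}^{13}M_av^a$ to the list.

Pop and Push leave the registers unchanged, and Load leaves the queue unchanged.

**Lemma 7.** *Suppose that the queue holds $(v_1,\dots,v_p)$ with $p\le4$. Form the list $(K\Pi v_1,\dots,K\Pi v_p)$. Optionally, for one pair $(j,a)$ with $j<p$, insert the extra entry*

$$K\big(\Pi v_j+M_a(v_{j+1}-v_j)\big)\tag{5}$$

*after position $j$. For any nonempty subsequence of this list with at most four entries, some schedule makes the queue hold that subsequence.*

*Proof.* For $i=1,\dots,p$, perform the following steps, which begin with $v_i$ at the front of the queue.

1. If $i=j+1$ and the extra entry is wanted, load $a$ and push. The other registers still store $v_j$, so by (4) this appends (5).
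2. Load all registers. If $K\Pi v_i$ is wanted, push. By (4), this appends it.
3. Pop.

At most four old and four new entries are ever present, so the queue is long enough. ∎

We call this schedule a *round*. Write $[\alpha_1,\dots,\alpha_p]$ for a list $(\xi\alpha_1e,\dots,\xi\alpha_pe)$, where the common real factor $\xi$ is unspecified and may be zero. Since $\Pi e=e$, a round with no extra entry deletes chosen entries of such a list and replaces $\xi$ by $K\xi$.

**Lemma 8.** *Suppose that the queue holds $[\alpha_1,\dots,\alpha_p]$ with $p\le3$. Let $j<p$ and $\Delta=\alpha_{j+1}-\alpha_j$. Each of the following changes can be made by a schedule, keeping the other entries.*

*(a) For any nonempty word $w$ over $\{1,\dots,13\}$, insert $\alpha_j+(e^TM_we)\Delta$ after $\alpha_j$.*

*(b) For any dyadic $\nu\in[0,1]$, replace the pair $\alpha_j,\alpha_{j+1}$ by the single entry $\alpha_j+\nu\Delta$.*

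*Proof.* (a) Let $w=a_1\cdots a_k$. Run a round with the pair $(j,a_1)$ and keep all entries. For $i=2,\dots,k$, run a round with $(j,a_i)$ and keep all entries except $K\Pi v_{j+1}$. By (5) and induction, after $i$ rounds the entry in position $j+1$ is the common factor times

$$\alpha_je+\Delta M_{a_i}\cdots M_{a_1}e.$$

A final round with no extra entry applies $\Pi$ and gives the claim.

(b) By (a) and (4), the one-letter word $12$ inserts the midpoint of the pair. Delete one endpoint, so that the target lies in the closed interval spanned by the remaining pair, and repeat. Since $\nu$ is dyadic, the target eventually becomes an endpoint. Then delete the other endpoint. ∎

**Lemma 9.** *If the instance is solvable, then $U_{i_T}\cdots U_{i_1}=0$ for some finite schedule $i_1,\dots,i_T$.*

*Proof.* By Lemma 3(a) and the choice of $\sigma$, there is a word $w$ with $e^TM_we=-\eta$, where $\eta\in(0,\frac12]$ is dyadic.

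Initially the queue holds the one-entry list $(x_{q_1})$. One round turns it into $(\xi e)$ for some $\xi$. Load all registers and push. The queue now holds $(\xi e,K\xi e)$, which is $[8,9]$ because $K=9/8$.

Any list $[\alpha,\alpha+1]$ can be moved to the left by $\eta/2$:

$$\begin{aligned}
[\alpha,\ \alpha+1]&\to[\alpha,\ \alpha+\tfrac12,\ \alpha+1]\\
&\to[\alpha,\ \alpha-\tfrac\eta2,\ \alpha+\tfrac12,\ \alpha+1]\\
&\to[\alpha-\tfrac\eta2,\ \alpha+\tfrac12,\ \alpha+1]\\
&\to[\alpha-\tfrac\eta2,\ \alpha+1-\tfrac\eta2].
\end{aligned}$$

The first two steps use Lemma 8(a), with the letter $12$ and the word $w$ respectively. The third is a deletion. The fourth applies Lemma 8(b) to the last two entries, with $\nu=1-\eta$.

Starting from $\alpha=8$, repeat this move until $\alpha\le0$ for the first time. Then $\nu=-\alpha$ is dyadic and lies in $[0,1]$, so Lemma 8(b) produces $[0]$. Thus $x_{q_1}=0$, whatever the initial state was. Now load all registers and push. This updates every other follower from zero inputs, so $x=0$. ∎

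We can now prove the main results.

**Theorem 1.** *From an instance of Post's correspondence problem with five pairs, one can compute a normalized network on the 29-agent graph $G^*$, with rational positive definite $6\times6$ weights, that has the following properties.*

*(a) If the instance is solvable and $\tau=1$, then for every initial state, almost surely all agents equal the leader's state after finitely many steps. Moreover, almost sure consensus holds for all $\tau$ in an open interval containing $1$.*

*(b) If the instance is not solvable, there is an initial state from which consensus fails along every schedule, for every $\tau\in(0,1]$. Moreover, $\lambda(1)>10^{-4}$.*

*(c) In both cases, and for every $\tau>0$, the synchronous disagreement and the expected asynchronous disagreement grow exponentially from some initial state.*

*Proof.* (a) The schedule of Lemma 9 almost surely occurs as a block of consecutive draws, and $x=0$ from then on. The product in (3) with $t=T$ is continuous in $\tau$ and vanishes at $\tau=1$. Lemma 1 therefore gives consensus for all nearby $\tau$.

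(b) Apply Lemmas 4 and 6, and note that $\log(9/8)/(29\cdot28)>10^{-4}$.

(c) Deleting $q_1$ leaves an acyclic graph, so the corresponding principal submatrix of $\mathbf W$ is nilpotent. Taking the Schur complement and using Lemma 6, we get

$$\det(I-\mathbf W)=\det(I-K\Pi)=1-K<0.$$

The characteristic polynomial of $\mathbf W$ is thus negative at $1$, and so it has a real root $\omega>1$. The synchronous matrix has the eigenvalue $1+\tau(\omega-1)>1$. The mean matrix $I+\frac\tau n(\mathbf W-I)$ has the eigenvalue $1+\frac\tau n(\omega-1)>1$. ∎

**Theorem 2.** *For networks on $G^*$ with rational positive definite weights, each of the following questions is equivalent to the halting problem, and hence undecidable.*

*(a) Given a normalized network with $d=6$, does it reach almost sure consensus with $\tau=1$?*

*(b) Given a normalized network with $d=6$, does it reach almost sure consensus for some $\tau\in(0,1)$?*

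*(c) Given a network with $d=18$, all $\|D_i\|\le1$ and $1\in\mathcal R$, does it reach almost sure consensus with $\tau=1$?*

*Proof.* By Lemma 1, a positive answer can be found by testing (3) for $t=1,2,\dots$. For (b) we also enumerate rational $\tau$, which suffices because (3) is an open condition. So each question reduces to the halting problem. Theorem 1 and [21] give the reverse reduction for (a) and (b).

For (c), let $Q$ be the $3\times3$ matrix with all entries $1/3$. Replace the weights of Theorem 1 by the positive definite matrices

$$\widetilde W_{ij}=W_{ij}\otimes Q+\frac1{8|\mathcal N_i|}\,I_6\otimes(I_3-Q).$$

Each follower then has $\widetilde D_i=I_6\otimes\big(Q+\frac18(I_3-Q)\big)$. This matrix has norm $1$ and largest entry $5/12$, so $\mathcal R=(0,6/5)$.

The dynamics split into a copy of the original network and twelve scalar networks. In a scalar network, a follower moves one eighth of the way to the mean of its neighbors. Such updates never increase $\max_i|x_i|$. Updating all followers in order of their distance from the leader contracts this maximum by a fixed factor less than one, and that schedule almost surely occurs infinitely often. Hence the enlarged network reaches almost sure consensus exactly when the original one does. ∎

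**Remark 2.** With $\tau=1$, rule (2) is the randomized block Gauss–Seidel method for $(I-\mathbf W)x=0$. Its almost sure convergence is therefore undecidable even when the diagonal blocks are identities, the other blocks are zero or negative definite, and the block row sums are positive semidefinite.

## VI. Bipartite and zero consensus

Now let each weight be positive or negative definite, and let $|W_{ij}|$ be whichever of $\pm W_{ij}$ is positive definite. As in [1], put $D_i=\sum_j|W_{ij}|$ and use the update

$$X_i\leftarrow(I-\tau D_i)X_i+\tau\sum_{j\in\mathcal N_i}W_{ij}X_j.$$

The network is *structurally balanced* if there are signs $\epsilon_i=\pm1$ such that $W_{ij}=\epsilon_i\epsilon_j|W_{ij}|$ on all edges.

**Corollary 1.** *Let $d=6$ and $\tau=1$. Consider rational definite weights with $D_i=I$ for every agent that has an in-neighbor.*

*(a) Fix any signs on the agents of $G^*$ with $\epsilon_0=1$. For networks balanced with these signs, it is undecidable whether $X_i(t)\to\epsilon_iX_0(0)$ almost surely for all $i$ and all initial states.*

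*(b) On a fixed structurally unbalanced signed graph with 31 agents and a spanning tree, it is undecidable whether all states tend to zero almost surely for all initial states.*

*Proof.* For (a), the substitution $X_i\mapsto\epsilon_iX_i$ gives the question of Theorem 2(a).

For (b), add two agents $0'$ and $0''$ to the network of Theorem 1, each receiving from agent $0$ with weight $I$. Let agent $0$ receive from them with weights $I/2$ and $-I/2$ respectively. The cycle through $0$ and $0''$ has exactly one negative edge, so the network is unbalanced.

The schedule $0',0'',0,0',0''$ sets these three states to zero, where they remain. If the instance is solvable, following it by the schedule of Lemma 9 sets all states to zero, and this combined schedule occurs almost surely. Otherwise, start the three states at zero and apply Theorem 1(b). ∎

## VII. Invertible updates

In Theorem 1, the exponent $\lambda(1)$ is either $-\infty$ or greater than $10^{-4}$. Such an undecidable gap requires singular updates.

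**Theorem 3.** *There is an algorithm with the following property. Given rational positive definite weights and a rational $\tau>0$ with every $I-\tau D_i$ invertible, it halts exactly when $\lambda(\tau)\ne0$, and it then reports the sign of $\lambda(\tau)$.*

*Proof.* Each $U_i$ is invertible, because $\det U_i=\det(I-\tau D_i)$. A negative exponent is detected by (3). We claim that $\lambda(\tau)>0$ exactly when there are an integer $t$ and subspaces $\mathcal L\subsetneq\mathcal L'$, both invariant under all $U_i$, such that

$$\prod_{w\in V^t}\|U_wv\|>1\quad\text{for every unit vector }v\in\mathcal L'/\mathcal L.\tag{6}$$

Here the quotient carries the quotient norm. For each $t$, the existence of such subspaces is a first-order sentence over the reals, so it is decidable [22]. Testing (3) and (6) for $t=1,2,\dots$ then gives the algorithm.

Suppose that (6) holds. By compactness, there is $c>0$ such that the expected logarithm of the norm of any nonzero vector in the quotient increases by at least $c$ in $t$ steps. Iterating gives $\lambda(\tau)\ge c/t$.

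For the converse, we use two results of Furstenberg and Kifer [23] on independent, identically distributed matrices from a finite invertible family. First, the top exponent of a block triangular family is the largest top exponent of its diagonal blocks. Second, for an irreducible family, the mean one-step logarithmic growth under every stationary measure on projective space equals the top exponent.

Let $\lambda(\tau)>0$. By the first result, some irreducible quotient $\mathcal L'/\mathcal L$ has top exponent $\lambda(\tau)$. Suppose that (6) fails on it for every $t$, at a unit vector $v_t$. Average the laws of the direction at times $0,\dots,t-1$, started from $v_t$. Any weak limit point of these averages is stationary and has mean logarithmic growth at most zero. This contradicts the second result. ∎

## VIII. Conclusion

For scalar weights, almost sure asynchronous consensus is governed by the graph. For positive definite matrix weights it is undecidable, already on one leader–follower graph in dimension six with full averaging steps. A checkable necessary and sufficient condition must therefore restrict the networks or the step-size.

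Our construction uses a leader and directed edges. It leaves open strongly connected networks and dimensions two to five. For a fixed step-size with invertible updates, Theorem 3 leaves only the question of recognizing $\lambda(\tau)=0$.

## Appendix A. Proof of Lemma 3

For a word $u$ over $\{1,2\}$, let $\langle u\rangle$ be the integer with base-3 digits $u$. The empty word has value $0$, and distinct words have distinct values. For $a=1,\dots,5$, put

$$T_a=\begin{bmatrix}1&0&0\\ \langle u_a\rangle&3^{|u_a|}&0\\ \langle v_a\rangle&0&3^{|v_a|}\end{bmatrix},\qquad g_a=\begin{bmatrix}1\\ \langle u_a\rangle\\ \langle v_a\rangle\end{bmatrix},\qquad h=\begin{bmatrix}0\\1\\-1\end{bmatrix}.$$

For a possibly empty word $w=a_1\cdots a_k$, we have

$$h^TT_wg_a=\langle u_au_{a_1}\cdots u_{a_k}\rangle-\langle v_av_{a_1}\cdots v_{a_k}\rangle.\tag{7}$$

The instance is solvable exactly when one of these integers is zero.

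On the six-dimensional space of symmetric $3\times3$ matrices, define

$$f(S)=\tfrac14(2S_{11}+S_{22}+S_{33}),\qquad \ell(S)=h^TSh-S_{11}.$$

Note that $f(I)=\ell(I)=1$. As a basis take $I$, followed by a fixed rational basis of $\ker f$. In these coordinates $I$ becomes $e$, and $f$ becomes $e^T$. For $a=1,\dots,5$, define

$$N_a(S)=T_aST_a^T,\qquad N_{5+a}(S)=S+f(S)\,g_ag_a^T,\qquad N_{11}(S)=S+\ell(S)I.$$

*Eigenvalues.* The second and third coordinate vectors are eigenvectors of $T_a$ with positive eigenvalues. There is also a fixed vector $(1,b,b')^T$. Here $b=\langle u_a\rangle/(1-3^{|u_a|})$, or $b=0$ if $u_a$ is empty, and $b'$ is defined likewise from $v_a$. The symmetrized products of these three vectors diagonalize $N_a$, with positive eigenvalues. The map $N_{5+a}$ fixes $\ker f$ pointwise and multiplies $g_ag_a^T$ by $1+f(g_ag_a^T)>1$. The map $N_{11}$ fixes $\ker\ell$ pointwise and doubles $I$.

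*Proof of (a).* Choose $a$ and $w$ for which (7) vanishes. Then $\ell(N_w(g_ag_a^T))=-1$. By induction, $N_{5+a}^m(I)=I+c_mg_ag_a^T$ with $c_m\ge m$. For large $m$, the matrix $S=N_wN_{5+a}^m(I)$ therefore has $\ell(S)<0$. Since

$$N_{11}^r(S)=S+(2^r-1)\ell(S)I,$$

we get $f(N_{11}^r(S))<0$ for large $r$. All eleven maps preserve the set of symmetric matrices with dyadic entries, so this value is dyadic.

*Proof of (b).* Let $\mathcal H$ be the set of all vectors $T_w^Th$, including $h$ itself, and put

$$\mathcal K=\{S\text{ positive semidefinite}:\ p^TSp\ge S_{11}\text{ for all }p\in\mathcal H\}.$$

The last two entries of each $p\in\mathcal H$ are nonzero integers, so $\|p\|^2\ge2$. Hence $I+E\in\mathcal K$ for every symmetric $E$ with $\|E\|\le1/3$, because $p^T(I+E)p\ge4/3\ge1+E_{11}$. On $\mathcal K$ we also have $\ell(S)\ge0$ and $\|S\|\le\operatorname{tr}S\le4f(S)$.

For $a\le5$, the map $N_a$ preserves $\mathcal K$, because it leaves $S_{11}$ unchanged and $T_a^T\mathcal H\subseteq\mathcal H$. The map $N_{11}$ adds a nonnegative multiple of $I\in\mathcal K$. Since the instance is not solvable, (7) gives $(p^Tg_a)^2\ge1$ for all $p\in\mathcal H$. Thus $g_ag_a^T\in\mathcal K$, and $N_{5+a}$ preserves $\mathcal K$ too.

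Finally, pass to coordinates. By equivalence of norms, there is an absolute rational $\delta_0\in(0,1)$ such that $\mathcal K$ contains the closed ball of radius $\delta_0$ about $e$, and $e^Tv\ge\delta_0\|v\|$ on $\mathcal K$. Take $\delta=\delta_0^2$. If $\|Y-\Pi\|\le\delta$ and $v\in\mathcal K$, then $\|Yv-(e^Tv)e\|\le\delta_0\,e^Tv$. Hence $Yv\in\mathcal K$. ∎

## Appendix B. Proof of Lemma 5

Extend $A_\pm$ and $B_\pm$ from Example 1 to dimension six by a direct sum with $\frac14I_4$. Put $\Gamma_0=B_+A_++B_-A_-$. Then

$$\Gamma_0\Pi=1.139\,\Pi,\qquad\|\Gamma_0\|\le2,\qquad\|B_++B_-\|=0.98.$$

The two paths through $y$ will supply almost all of the gain. The other two will correct the error.

The rank-one projection $\Pi$ is similar over $\mathbb Q$ to the matrix with all entries $1/6$. Split that matrix into a lower triangular part with diagonal $(1,\dots,6)/42$ and an upper triangular part with diagonal $(6,\dots,1)/42$. Transforming back gives $\Pi=C_1+C_2$, where each $C_j$ is rational with distinct positive eigenvalues, and $e^TC_je=\operatorname{tr}(\Pi C_j)=1/2$.

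By Lemma 2, there are rational constants $L\ge1$ and $b\in(0,1/4)$ such that $C_1$, and every rational matrix within distance $b$ of $C_2$, is a product of two rational positive definite matrices of norm at most $L$. Set

$$\beta=\frac1{200L},\qquad\gamma=\beta^2,\qquad\varepsilon=\frac{\gamma b}4,\qquad\kappa=\frac{K'-\gamma}{1.139}\in(0.9,1),$$

and let $P=\kappa\Pi+\varepsilon(I-\Pi)$. Given $Z$, put $C=(Z-\Gamma_0P)/\gamma-C_1$. Since

$$Z-\Gamma_0P=\gamma\Pi+(Z-K'\Pi)-\varepsilon\Gamma_0(I-\Pi),$$

we have $\|C-C_2\|\le3\varepsilon/\gamma<b$. We may therefore write $C_1=B_1A_1$ and $C=B_2A_2$, with rational positive definite factors of norm at most $L$.

Give the edges of $s\to y\to y_\pm\to o$ the weights $P,A_\pm,B_\pm$, in this order. Give the edges of $s\to z_j\to o$ the weights $\beta A_j,\beta B_j$.

Every weight is $\prec I$, and the sum of the weights entering $o$ has norm at most $0.98+2\beta L=0.99$. This proves (a) and the norm bound in (c). The path gains sum to $\Gamma_0P+\gamma C_1+\gamma C=Z$, which is (b). Their upper left entries are $0.5695\,\kappa$ (twice), $\gamma/2$, and $\gamma\,e^TCe\ge\gamma/4$. So (c) holds with $\mu=\gamma/4$. ∎

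## References

[1] P. R. Rao and P. Vyavahare, "Asynchronous vector consensus over matrix-weighted networks," arXiv:2412.15681, 2024.

[2] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

[3] W. Ren and R. W. Beard, "Consensus seeking in multiagent systems under dynamically changing interaction topologies," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[4] A. Tahbaz-Salehi and A. Jadbabaie, "A necessary and sufficient condition for consensus over random networks," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[5] Y. Chen, W. Xia, M. Cao, and J. Lü, "Random asynchronous iterations in distributed coordination algorithms," arXiv:1804.10554, 2018.

[6] V. D. Blondel and A. Olshevsky, "How to decide consensus? A combinatorial necessary and sufficient condition and a proof that consensus is decidable but NP-hard," arXiv:1202.3167, 2012.

[7] P.-Y. Chevalier, J. M. Hendrickx, and R. M. Jungers, "Efficient algorithms for the consensus decision problem," arXiv:1409.6505, 2014.

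[8] M. H. Trinh and H.-S. Ahn, "Theory and applications of matrix-weighted consensus," arXiv:1703.00129, 2017.

[9] Q. V. Tran, M. H. Trinh, and H.-S. Ahn, "Discrete-time matrix-weighted consensus," arXiv:2006.15530, 2020.

[10] N.-M. Le-Phan, M. H. Trinh, and P. D. Nguyen, "Randomized matrix weighted consensus," *IEEE Trans. Netw. Sci. Eng.*, 2024.

[11] T. Niu, B. Mao, H. Liao, X. Wu, and T. Huang, "Grounded Laplacians of directed signed matrix-weighted networks: Spectral properties and applications to non-trivial consensus," arXiv:2602.11822, 2026.

[12] S. Lale, O. Teke, B. Hassibi, and A. Anandkumar, "Stability and identification of random asynchronous linear time-invariant systems," arXiv:2012.04160, 2020.

[13] V. S. Kozyakin, "Algebraic unsolvability of problem of absolute stability of desynchronized systems," *Autom. Remote Control*, vol. 51, 1990.

[14] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

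[15] M. S. Paterson, "Unsolvability in 3×3 matrices," *Stud. Appl. Math.*, vol. 49, 1970.

[16] V. Yu. Protasov, "When do several linear operators share an invariant cone?" *Linear Algebra Appl.*, vol. 433, 2010.

[17] V. D. Blondel and V. Canterini, "Undecidable problems for probabilistic automata of fixed dimension," *Theory Comput. Syst.*, vol. 36, 2003.

[18] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall, 1989.

[19] H. Furstenberg and H. Kesten, "Products of random matrices," *Ann. Math. Statist.*, vol. 31, 1960.

[20] P. Bougerol and N. Picard, "Strict stationarity of generalized autoregressive processes," *Ann. Probab.*, vol. 20, 1992.

[21] T. Neary, "Undecidability in binary tag systems and the Post correspondence problem for five pairs of words," in *Proc. STACS*, 2015.

[22] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

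[23] H. Furstenberg and Y. Kifer, "Random matrix products and measures on projective spaces," *Israel J. Math.*, vol. 46, 1983.
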